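# The Switching Subgradient Method Has Doubly Exponential Complexity under Difference-of-Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

He et al. (2026) train partially fair models by solving optimization problems with non-smooth difference-of-convex (DC) constraints. Their double-loop algorithm finds a nearly $\epsilon$-KKT point with $\tilde O(\epsilon^{-4})$ subgradients in any dimension. They also test the single-loop switching subgradient (SSG) method and leave its complexity open. We show that, at a fixed accuracy, this complexity is doubly exponential in the dimension $n\ge2$.

Let $\kappa$ be the condition number of the problem. For large $\kappa$ and every non-increasing sequence of infeasibility tolerances, we construct an instance with one constraint on which SSG either ends at an infeasible point or needs $\exp((\kappa/1000)^{n/2})$ iterations. Conversely, suppose the uniform Slater's condition holds on a neighborhood of the feasible set, as it does in our instances. With $m$ constraints and a suitable constant tolerance, some iterate then comes within $\epsilon$ of an approximate KKT point in $\exp(O(m(512\kappa)^{n/2})+\mathrm{poly}(1/\epsilon))$ iterations. Under the same assumptions, the dimension drops out of this bound for partial statistical parity constraints with linear scores and the piecewise linear surrogate.

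## 1 Introduction

Requiring a model to be fair on an interval of percentiles leads to constraints that are differences of non-smooth convex functions. He et al. (2026) handle them with an inexact difference-of-convex algorithm (IDCA). Each outer iteration linearizes the concave parts, and an inner loop solves the resulting convex problem by SSG.

The obvious improvement is to drop the outer loop and run SSG on the DC problem itself. The resulting method needs only subgradients of the objective and of the most violated constraint. For weakly convex problems it keeps the $O(\epsilon^{-4})$ complexity (Huang and Lin, 2023). In the experiments of He et al. (2026, Section G.7), it is competitive with IDCA in five of six cases and fails to reach feasibility in the sixth. They state that its complexity for DC problems is unknown.

We answer this question. Let $M$ bound the subgradients, let $\mu$ be the strong convexity modulus of the convex components, let $\nu$ be the Slater margin, and put $\kappa=M/\sqrt{\mu\nu}$. For large $\kappa$, one constraint, a fixed accuracy and the best non-increasing tolerances, the worst-case iteration count $T$ satisfies
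$$
\ln\ln T=\frac n2\,\big(\ln\kappa+O(1)\big)\qquad\text{as } n\to\infty .
$$
Corollary 6.3 gives the precise statement, which assumes Slater's condition near the feasible set. The guarantee of IDCA does not depend on $n$, so its outer loop cannot be removed at any polynomial cost.

The obstacle is the Polyak step that SSG takes to repair a violated constraint. For a convex constraint, this step never moves away from a feasible point. For a DC constraint, it can multiply the violation by a constant factor many times in a row. We show that each such multiplication requires a subgradient of the subtracted convex function that lies well outside the convex hull of comparable subgradients met at smaller scales. Slater's condition confines these subgradients to a thin slab, which has room for $(\Theta(\kappa))^{n/2}$ of them. Our lower bound uses that many. The tolerance must therefore be as small as $\exp(-(\Theta(\kappa))^{n/2})$, and the steps on the objective shrink with it.

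## 2 Related Works

The switching scheme and its step size for violated constraints go back to Polyak (1967, 1969); see Nesterov (2018) for the convex theory. Davis et al. (2018) prove local linear convergence of Polyak steps for sharp weakly convex functions. Davis and Jiang (2024) replace weak convexity by a uniform semismoothness condition along the solution set. The closest positive result is that of Huang and Lin (2023), who analyze SSG for weakly convex constraints under a uniform Slater's condition at nearly feasible points. A concave kink violates weak convexity, so their analysis does not cover DC constraints.

The complexity bounds of He et al. (2026) and Liu et al. (2026) for DC constraints apply switching methods to convex surrogates. Li and Pan (2026) prove an $\Omega(\epsilon^{-4})$ lower bound for all first-order methods on weakly convex functions. Our lower bound concerns one method, on a class that other methods solve in polynomial time.

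Without functional constraints, Ríos-Zertuche (2020) constructs non-convergent subgradient sequences for path-differentiable functions, and Chzhen and Schechtman (2026) obtain rates for semialgebraic functions. Kong and Lewis (2022) give a dimension-free deterministic method for DC objectives that uses a line search. We know of no earlier upper or lower bound for SSG applied directly to DC constraints.

Three tools in our proofs come from elsewhere. Sequences whose points stay away from the convex hull of their predecessors are the convexified packings of Artstein et al. (2004). We count them using a parallel body, in the spirit of Dudley (1974). Appendix C uses the principle that a Lipschitz curve is nearly affine at most locations and scales (Dorronsoro, 1985; Jones, 1990).

## 3 Preliminary and Notations

Let $\mathcal W\subset\mathbb R^n$ be closed and convex, and consider
$$
\min_{w\in\mathcal W} f_0(w)\quad\text{s.t.}\quad f_i(w)\le0,\ i\in[m],\qquad f_i=f_i^+-f_i^-. \tag{1}
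$$
We write $f=\max_{i\in[m]}f_i$ for the violation, $\mathcal N_{\mathcal W}$ for the normal cone, and $\mathcal W_\rho$ for the set of points within distance $\rho$ of $\mathcal W$.

**Assumption 3.1.** There are constants $M,\mu,\nu,\rho>0$ with the following properties.

- **A.** Each $f_i^\pm$, $0\le i\le m$, is real-valued and $\mu$-strongly convex on $\mathbb R^n$.
- **B.** For every $w\in\mathcal W_\rho$ with $f(w)\le\rho$ and all $q_i\in\partial f_i^-(w)$, some $v\in\mathcal W$ satisfies $f_i^+(v)-f_i^-(w)-\langle q_i,v-w\rangle\le-\nu$ for all $i\in[m]$.
- **C.** All subgradients of the $f_i^\pm$ on $\mathcal W_\rho$ have norm at most $M$.
- **D.** The initial point $w_0\in\mathcal W$ is feasible.

Parts A and C imply $\operatorname{diam}\mathcal W\le2M/\mu$. Put
$$
\sigma=\sqrt{\mu\nu},\qquad \kappa=M/\sigma .
$$

The case $\rho=0$ is Assumption 6.3 of He et al. (2026), with Lipschitz continuity read as a bound on subgradients, as in their proofs. Our hard instances therefore belong to their class. Conversely, each instance in their class satisfies Assumption 3.1 for some $\rho>0$ after doubling $M$ and halving $\nu$. This holds because $\mathcal W$ is compact and the subdifferentials are locally bounded with closed graphs.

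**Definition 3.2.** A pair $(w,\widehat w)\in\mathbb R^n\times\mathcal W$ is an *$\epsilon$-KKT pair* if $\|w-\widehat w\|\le\epsilon$ and there are $p_i\in\partial f_i^+(\widehat w)$, $q_i\in\partial f_i^-(w)$, $\mathbf n\in\mathcal N_{\mathcal W}(\widehat w)$ and $\lambda_i\ge0$ such that
$$
\Big\|p_0-q_0+\sum_{i=1}^m\lambda_i(p_i-q_i)+\mathbf n\Big\|\le\epsilon,\qquad f_i(w)\le\epsilon,\qquad|\lambda_if_i(w)|\le\epsilon\quad(i\in[m]).
$$
An iterate $w_t$ *reaches accuracy $\epsilon$* if $\|w_t-w\|\le\epsilon$ for some such pair.

A nearly $\epsilon$-KKT point of He et al. (2026) is a point $w\in\mathcal W$ that belongs to such a pair. Reaching accuracy $\epsilon$ is a slightly weaker goal, and both of our bounds are stated for it.

We use the following theorem of Brøndsted and Rockafellar (1965). Let $h$ be proper, closed and convex, let $h(\bar w)$ be finite, and suppose $h(\cdot)\ge h(\bar w)+\langle\bar q,\cdot-\bar w\rangle-e$. Then, for each $a>0$, there are $w$ and $q\in\partial h(w)$ with
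$$
\|w-\bar w\|\le a,\qquad\|q-\bar q\|\le e/a. \tag{2}
$$

## 4 Switching Subgradient Method

The method is Algorithm 3 of He et al. (2026). Its only parameters are the infeasibility tolerances $\tau_t>0$, which they take to be constant or proportional to $1/(t+1)$.

**Algorithm 1 (SSG).** For $t=0,1,\dots$:

1. If $f(w_t)\le\tau_t$, take an *objective step*: let $\pi_t$ be the unit mass on the index $0$, and put $F_t=\tau_t$.
2. Otherwise take a *constraint step*: let $\pi_t$ be a probability vector on $\{i\in[m]:f_i(w_t)=f(w_t)\}$, and put $F_t=f(w_t)$.
3. Choose $p_{t,i}\in\partial f_i^+(w_t)$ and $q_{t,i}\in\partial f_i^-(w_t)$. Set
$$
g_t=\sum_i\pi_{t,i}(p_{t,i}-q_{t,i}),\qquad\eta_t=\frac{F_t}{\|g_t\|^2},\qquad w_{t+1}=\operatorname{Proj}_{\mathcal W}(w_t-\eta_tg_t).
$$

The method stops if $g_t=0$. Every Clarke subgradient of $f_0$ or $f$ has the form in Step 3. Our upper bounds hold for all choices made in Steps 2 and 3. In our lower bound, the relevant functions are differentiable at the iterates, so there is no choice to make.

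## 5 Growth of the Constraint Violation

We first bound how far the constraint steps can travel. The proofs for this section are in Appendix A.

**Theorem 5.1.** *Suppose Assumption 3.1 holds and $n\ge2$. Let*
$$
K=\big\lfloor128\,m\,(512\kappa)^{n/2}\big\rfloor .
$$
*There is $r_0>0$, depending only on $M,\mu,\nu,\rho$, with the following property. Consider consecutive constraint steps starting at an iterate $\bar w$ with violation $\Phi=f(\bar w)$, and suppose*
$$
R:=8\cdot4^K\Phi/\sigma\le r_0 .
$$
*Then each of these steps has $\|g_t\|\ge\sigma$, and each iterate they produce lies within $R$ of $\bar w$. In particular, the violation stays below $(1+16\kappa4^K)\Phi$.*

The dimension disappears when the subtracted functions are sums of hinges.

**Proposition 5.2.** *Suppose Assumption 3.1 holds and, for each $i\in[m]$, up to an affine term,*
$$
f_i^-(w)=\sum_jc_{ij}\big[\langle a_{ij},w\rangle+b_{ij}\big]_++\frac\mu2\|w\|^2,\qquad c_{ij}\ge0,\qquad\sum_jc_{ij}\|a_{ij}\|\le L .
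$$
*Then Theorem 5.1 holds with $K=\lfloor m(11L/\sigma+2)\rfloor$.*

The partial statistical parity constraints of He et al. (2026, Example D.3) have this form when the scores are linear and the quadratic term covers both weights and thresholds. There, $L$ is the largest group average of $(1+\|\xi\|^2)^{1/2}$ over the feature vectors $\xi$. Assumption 3.1 still has to be checked for the data at hand.

## 6 Complexity of SSG

The lower bound is proved in Appendix B.

**Theorem 6.1.** *Let $n\ge2$, $m=1$, $M\ge1000$, $\mu=1$, $\nu=1/4$, $\rho=1/(20M)$ and $0<\epsilon\le1/8$. Put $N=(\kappa/1000)^{n/2}$. For every non-increasing sequence of tolerances, there is an instance of (1) satisfying Assumption 3.1 on which the following holds.*

1. *If $\tau_0>4^{-N}$, no iterate of SSG reaches accuracy $\epsilon$. All iterates after $w_0$ are infeasible, and they are eventually constant with violation at least $1/2$.*
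2. *If $\tau_0\le4^{-N}$, no iterate with $t<\frac34\,4^N$ reaches accuracy $\epsilon$.*

The instances are small: their objectives are linear, and for $\tau_0\le1$ their constraints are built from $O(1+\ln(1/\tau_0))$ affine functions.

They also show that the exponent $n/2$ in Theorem 5.1 is exact for each fixed $n\ge2$ as $\kappa\to\infty$. With $\tau_0=2\cdot4^{-N}$, the constraint steps in Appendix B carry the violation from at most $12\tau_0$ to more than $1$. For the same parameters, Theorem 5.1 rules this out from a starting violation below $4^{-K}/\mathrm{poly}(\kappa)$.

The upper bound is proved in Appendix C.

**Theorem 6.2.** *Suppose Assumption 3.1 holds and $n\ge2$. Let $K$ be as in Theorem 5.1, or as in Proposition 5.2 when it applies. There is a constant $C$, depending only on $M,\mu,\nu,\rho,m$, with the following property. For every $\epsilon\in(0,1/2]$ and every constant tolerance*
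$$
\tau\le4^{-K}\exp\big(-C\epsilon^{-6}\ln(1/\epsilon)\big),
$$
*some iterate of SSG with $t\le C/(\tau\epsilon^2)$ reaches accuracy $\epsilon$.*

Taking the largest admissible $\tau$ and combining the two theorems gives the complexity.

**Corollary 6.3.** *Fix $m,M,\mu,\nu,\rho,\epsilon$ as in Theorem 6.1. Let $T_n$ be the least number of iterations within which some non-increasing tolerance sequence makes SSG reach accuracy $\epsilon$ on every $n$-dimensional instance satisfying Assumption 3.1. Then, for all $n\ge2$,*
$$
(\kappa/1000)^{n/2}\ \le\ \ln T_n\ \le\ 178\,(512\kappa)^{n/2}+C',
$$
*where $C'$ does not depend on $n$.*

## 7 Conclusion

Under a uniform Slater's condition near the feasible set, SSG does solve DC-constrained problems, but its worst-case cost is doubly exponential in the dimension. The cause is a repeated overshoot of the Polyak step, which IDCA avoids by fixing the linearization during its inner loop. We determined the dependence on $n$ and $\kappa$ in the second exponent, up to a constant factor in $\kappa$. We do not claim that the dependence on $\epsilon$ or $m$ in Theorem 6.2 is tight, and our lower bound does not cover other step sizes for the constraint steps.

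# Supplementary Materials

## A Proofs for the Constraint Violation

Set
$$
\rho'=\min\Big\{\rho,\frac{\rho}{4M}\Big\},\qquad r_0=\min\Big\{\frac\rho\sigma,\ \frac{\sigma\nu}{16M^2},\ \frac{\nu}{4M\,(1+2M/(\mu\rho'))}\Big\}.
$$
Fix $\bar w$ as in Theorem 5.1. Then $0<\Phi\le\sigma r_0/8\le\rho/2$. Let
$$
B=\{x\in\mathcal W:\|x-\bar w\|\le r_0\},\qquad Q_i=\bigcup_{x\in B}\partial f_i^-(x).
$$

### A.1 A common Slater point

**Lemma A.1.** *There is $v\in\mathcal W$ such that, for all $i\in[m]$, all $x\in B$ with $f_i(x)>0$, all $p\in\partial f_i^+(x)$ and all $q\in Q_i$,*
$$
\langle p-q,x-v\rangle\ \ge\ f_i(x)+\frac\nu2+\frac\mu2\|x-v\|^2\ \ge\ f_i(x)+\sigma\|x-v\|. \tag{3}
$$

*Proof.* Consider the convex functions $f_i^+-\ell$, where $i\in[m]$ and $\ell$ is a tangent plane of $f_i^-$ at a point of $B$. We claim that some $v\in\mathcal W$ makes all of them at most $-\nu/2$. By compactness and the minimax theorem, it suffices to find such a $v$ for each finite convex combination of them.

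A combination has the form $\sum_i\theta_if_i^+-\ell$. Here $\ell$ is an affine minorant of $h=\sum_i\theta_if_i^-$, and $h(\bar w)-\ell(\bar w)\le2Mr_0$. By (2), there are $w$ and $q=\sum_i\theta_iq_i$, with $q_i\in\partial f_i^-(w)$, such that
$$
\|w-\bar w\|\le\rho',\qquad\|q-\nabla\ell\|\le2Mr_0/\rho' .
$$
Thus $w\in\mathcal W_\rho$ and $f(w)\le\rho$. Let $\ell_w=h(w)+\langle q,\cdot-w\rangle$. Assumption 3.1B gives $v\in\mathcal W$ with $\sum_i\theta_if_i^+(v)-\ell_w(v)\le-\nu$. Since $\ell_w(\bar w)\le h(\bar w)$,
$$
\ell_w(v)-\ell(v)\le2Mr_0+\frac{2Mr_0}{\rho'}\cdot\frac{2M}{\mu}\le\frac\nu2 .
$$
This proves the claim.

Now let $\ell$ be a tangent plane with slope $q\in Q_i$. Strong convexity of $f_i^+$ and the inequality $\ell(x)\le f_i^-(x)$ give
$$
-\frac\nu2\ge f_i^+(v)-\ell(v)\ge f_i(x)+\langle p-q,v-x\rangle+\frac\mu2\|x-v\|^2 .
$$
This is the first inequality in (3). The second is the inequality of arithmetic and geometric means. ∎

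Taking $x=\bar w$ in (3) gives $\|\bar w-v\|\ge\nu/(4M)$ and $\sigma\le2M$. For $x$ as in the lemma, put $e(x)=(x-v)/\|x-v\|$, and let $e=e(\bar w)$. Then
$$
\|e(x)-e\|\le\frac{2r_0}{\|\bar w-v\|}\le\frac{\sigma}{2M}.
$$
Define the *depth* of $q\in Q_i$ by
$$
\operatorname{dep}_i(q)=\sup_{q'\in Q_i}\langle q'-q,e\rangle\ge0 .
$$
For every $q'\in Q_i$, inequality (3) gives
$$
\langle p-q,e(x)\rangle\ge\sigma+\langle q'-q,e(x)\rangle\ge\langle q'-q,e\rangle .
$$
Together with (3) for $q$ itself, this yields
$$
\langle p-q,e(x)\rangle\ge\max\{\sigma,\operatorname{dep}_i(q)\}. \tag{4}
$$
In particular, every constraint step taken from a point of $B$ has $\|g_t\|\ge\sigma$.

### A.2 Crossing one scale

For $x\in B$ and $q\in\partial f_i^-(x)$, let
$$
D_i(x,q)=f_i^-(\bar w)-f_i^-(x)-\langle q,\bar w-x\rangle\in\big[0,\,2M\|x-\bar w\|\big].
$$

**Lemma A.2.** *Let $8\Phi/\sigma\le r\le r_0$. Suppose consecutive constraint steps from $\bar w$ produce an iterate at distance more than $r$ from $\bar w$. Then there are $i\in[m]$, $x\in B$ with $\|x-\bar w\|\le r$, and $q\in\partial f_i^-(x)$ such that*
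$$
D_i(x,q)\ge\frac r8\max\{\sigma,\operatorname{dep}_i(q)\}. \tag{5}
$$

*Proof.* Stop at the first iterate whose distance $r'$ from $\bar w$ exceeds $r$. All sums below run over the preceding steps and over the indices with $\pi_{t,i}>0$. Write
$$
\gamma_{t,i}=\langle p_{t,i}-q_{t,i},e(w_t)\rangle,\qquad D_{t,i}=D_i(w_t,q_{t,i}).
$$

We first track the distance to $v$. By (3), $\eta_t\|g_t\|^2=F_t\le\langle g_t,w_t-v\rangle$. Since the projection is non-expansive,
$$
\|w_{t+1}-v\|^2\le\|w_t-v\|^2-\eta_t\langle g_t,w_t-v\rangle .
$$
Hence $\|w_{t+1}-v\|\le\|w_t-v\|-\frac12\eta_t\langle g_t,e(w_t)\rangle$. Summing and using the triangle inequality gives
$$
\sum_{t,i}\eta_t\pi_{t,i}\gamma_{t,i}\le2r'. \tag{6}
$$

We next track the distance to $\bar w$. Convexity of $f_i^+$ gives $\langle p_{t,i}-q_{t,i},w_t-\bar w\rangle\ge F_t-\Phi-D_{t,i}$. Therefore
$$
\|w_{t+1}-\bar w\|^2\le\|w_t-\bar w\|^2-\eta_tF_t+2\eta_t\sum_i\pi_{t,i}(\Phi+D_{t,i}).
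$$
Summing gives
$$
r'^2\le2\sum_{t,i}\eta_t\pi_{t,i}(\Phi+D_{t,i}). \tag{7}
$$

By (6) and (7), some pair $(t,i)$ satisfies $\Phi+D_{t,i}\ge r'\gamma_{t,i}/4\ge r\gamma_{t,i}/4$. Since $\Phi\le r\sigma/8\le r\gamma_{t,i}/8$, we get $D_{t,i}\ge r\gamma_{t,i}/8$. Now apply (4). ∎

### A.3 A packing bound

**Lemma A.3.** *Let $n\ge2$ and $0<\delta\le1$. Let $z_1,\dots,z_J$ and $\xi_1,\dots,\xi_J$ lie in the unit ball of $\mathbb R^{n-1}$, and suppose $\langle z_k-z_j,\xi_k\rangle\ge\delta$ whenever $j<k$. Then $J\le(16/\delta)^{n/2}$.*

*Proof.* We may assume that the $\xi_k$ are unit vectors. Let $d=n-1$, and let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$. Consider the caps
$$
\{y:\|y-z_k\|\le1,\ \langle y-z_k,\xi_k\rangle>1-\delta\}.
$$
The $k$th cap misses the unit ball around each $z_j$ with $j<k$. The caps are therefore disjoint subsets of the ball of radius $2$.

Each cap contains a cone of height $\delta$ and base radius $\sqrt\delta$, whose volume is $\omega_{d-1}\delta^{n/2}/d$. Since $\omega_d\le2\omega_{d-1}$, we obtain $J\le2^nd\,\delta^{-n/2}\le(16/\delta)^{n/2}$. ∎

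### A.4 Proof of Theorem 5.1

Suppose an iterate leaves the ball of radius $R$ around $\bar w$. Apply Lemma A.2 with the radii $R_k=8\cdot4^k\Phi/\sigma$, $k=0,\dots,K$. This gives $K+1$ triples $(i_k,x_k,q_k)$. Write $D_k=D_{i_k}(x_k,q_k)$, so that $\sigma/8\le D_k/R_k\le2M$.

Sort the triples into classes by three features:

1. the index $i_k$;
2. the number $\lambda=2^l\sigma/8$, with $l\ge0$ an integer, for which $\lambda\le D_k/R_k<2\lambda$;
3. the interval of length $\lambda/4$ that contains the depth of $q_k$.

By (5), the depth lies in $[0,16\lambda)$, so the third feature takes $64$ values.

Let $j<k$ belong to one class. The tangent plane at $x_j$ lies below $f_{i_k}^-$ at $x_k$, which means
$$
\langle q_k-q_j,x_k-\bar w\rangle\ge D_k-D_j\ge\lambda R_k-2\lambda R_j\ge\lambda R_k/2 .
$$
Put $\xi_k=(x_k-\bar w)/R_k$, so that $\|\xi_k\|\le1$. The third feature gives $|\langle q_k-q_j,e\rangle|\le\lambda/4$. Denoting orthogonal projection onto $e^\perp$ by a tilde, we obtain
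$$
\langle\tilde q_k-\tilde q_j,\tilde\xi_k\rangle\ge\lambda/4 .
$$
Apply Lemma A.3 to the points $\tilde q_k/M$ with $\delta=\lambda/(4M)$. The class has at most $(512\kappa\,2^{-l})^{n/2}$ members. Summing over the classes gives
$$
K+1\le64m\,(512\kappa)^{n/2}\sum_{l\ge0}2^{-ln/2}\le128m\,(512\kappa)^{n/2},
$$
which contradicts the choice of $K$.

Thus all the iterates lie in $B$, and (4) gives $\|g_t\|\ge\sigma$. The bound on the violation follows because $f$ is $2M$-Lipschitz on $\mathcal W$. ∎

### A.5 Proof of Proposition 5.2

Form the same $K+1$ triples and fix an index $i$. The quantity $D_k$ is the sum of the contributions of the terms of $f_i^-$.

Consider a hinge $c[\langle a,\cdot\rangle+b]_+$, and put $z=\langle a,\bar w\rangle+b$. Its contribution to $D_k$ is at most $c|z|$, and it is zero unless $|z|\le\|a\|R_k$. Since the radii grow by a factor of $4$, the hinge contributes at most $\frac43c\|a\|$ to $\sum_kD_k/R_k$.

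The quadratic term contributes at most $\sum_k\mu R_k/2\le\frac23\mu r_0\le\sigma/6$. Hence
$$
\sum_{k:\,i_k=i}\frac{D_k}{R_k}\le\frac43L+\frac\sigma6 .
$$
Each summand is at least $\sigma/8$, so at most $11L/\sigma+2$ triples have index $i$. This contradicts the choice of $K$. ∎

## B Proof of Theorem 6.1

Here $\kappa=2M$, so $N=(M/500)^{n/2}\ge2$. In all instances $w_0=0$, the objective $f_0$ is linear, and
$$
f_0^+=f_0+\tfrac12\|w\|^2,\qquad f_0^-=\tfrac12\|w\|^2 .
$$
Sections B.1–B.4 treat the main case $4^{-N}<\tau_0\le1$.

### B.1 A long sequence of directions

Put $\alpha=M-22$ and $\delta=120/\alpha\le1/4$. A maximal $2\sqrt\delta$-separated subset of the unit ball of $\mathbb R^{n-2}$ has at least $(4\delta)^{-(n-2)/2}$ points, by comparing volumes. Lift it to the upper hemisphere of $\mathbb R^{n-1}$. This gives a set $\Xi$ of unit vectors with $\langle\xi,\xi'\rangle\le1-2\delta$ for distinct $\xi,\xi'\in\Xi$.

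List the points $(\frac12+l\delta)\xi$, for $\xi\in\Xi$ and $l=1,\dots,\lfloor1/(2\delta)\rfloor$, in order of increasing $l$. Write the $j$th point as $q_j=\|q_j\|\xi_j$. These points lie in the unit ball, and there are at least $(4\delta)^{-n/2}\ge N$ of them. Moreover,
$$
\langle q_i-q_j,\xi_i\rangle\ge\delta\quad(j<i),\qquad\langle q_i-q_j,\xi_i\rangle\ge-(j-i)\delta\quad(j>i). \tag{8}
$$
For $j<i$ in the same layer, this follows from the separation of $\Xi$. In all other cases it follows from $\langle q_i-q_j,\xi_i\rangle\ge\|q_i\|-\|q_j\|$.

### B.2 The instance

Let $d_j=4^{j-1}\tau_0$ for $j\ge1$, and choose $k$ with $d_k\in(1/4,1]$. Since $\tau_0>4^{-N}$, the list contains at least $k$ points. Keep the first $k$ and set $\xi_{k+1}=\xi_k$.

Write $w=(x,y)\in\mathbb R^{n-1}\times\mathbb R$. For $1\le j\le k$, define
$$
z_j=d_j(\xi_j,-1),\qquad s_j=\Big(\frac{\xi_j-4\xi_{j+1}}3,\ 1\Big),\qquad\Phi_j=3d_j\|s_j\|^2 .
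$$
Then $2\le\|s_j\|^2\le34/9$ and $6d_j\le\Phi_j\le\frac{34}3d_j$. These choices make $z_{j+1}$ the result of a Polyak step from $z_j$ with value $\Phi_j$ and slope $s_j$:
$$
z_{j+1}=z_j-\frac{\Phi_j}{\|s_j\|^2}\,s_j\qquad(1\le j<k). \tag{9}
$$
For the index $0$, put $d_0=\Phi_0=0$, $q_0=0$, $z_0=0$ and $s_0=(0,1)$.

For $0\le j\le k$, define the affine functions
$$
H_j(w)=\alpha\big(\langle q_j,x\rangle-\delta d_j/2\big),\qquad L_j(w)=\Phi_j+\langle s_j,w-z_j\rangle ,
$$
and let
$$
A^+=\max_j\,(H_j+L_j),\qquad A^-=\max_jH_j,\qquad\psi(w)=5d_k-\langle\xi_k,x\rangle .
$$
The instance is
$$
\mathcal W=\{\|x\|\le d_k,\ |y|\le18\},\qquad f_0(w)=\tfrac12\big(y-\langle\xi_1,x\rangle\big),
$$
$$
f_1^+=A^++\tfrac12\|w\|^2,\qquad f_1^-=\max\{A^-,A^+-\psi\}+\tfrac12\|w\|^2 .
$$
Thus $f_1=\min\{A^+-A^-,\psi\}$. Note that $A^-$ does not depend on $y$, and that $A^+$ is $y$ plus a function of $x$.

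**Lemma B.1.** *For $0\le i\le k$, we have $A^-=H_i$ and $A^+=H_i+L_i$ on a neighborhood of $z_i$.*

*Proof.* For $j\ne i$,
$$
H_i(z_i)-H_j(z_i)=\alpha\big[d_i\langle q_i-q_j,\xi_i\rangle+\delta(d_j-d_i)/2\big],
$$
where the first term is absent if $i=0$. We bound this gap in three cases.

- If $j<i$, it is at least $\alpha\delta d_i/2$, by (8) or, for $j=0$, because $\|q_i\|\ge\delta$.
- If $j=i+s$ with $i,s\ge1$, it is at least $\alpha\delta d_i\big[(4^s-1)/2-s\big]\ge\alpha\delta d_j/8$.
- If $i=0$, it equals $\alpha\delta d_j/2$.

Since $\alpha\delta=120$, the gap is always at least $15\max\{d_i,d_j\}$. On the other hand, $\|s_j\|\le2$ and $\|z_i-z_j\|\le\frac54\sqrt2\max\{d_i,d_j\}$, so
$$
L_j(z_i)-L_i(z_i)\le\Phi_j+2\|z_i-z_j\|<15\max\{d_i,d_j\}.
$$
Hence $i$ is the unique maximizer in both maxima at $z_i$. ∎

### B.3 Verification of Assumption 3.1

Part A is immediate. Part D holds because $f_1(0)=0$. On $\mathcal W_\rho$ we have $\|w\|<19$, so all subgradients have norm at most $\alpha+2+1+19=M$. This is Part C.

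For Part B, take $w\in\mathcal W_\rho$ with $f_1(w)\le\rho$. Then $\psi(w)\ge4d_k-\rho>\rho$, so $f_1^-=A^-+\frac12\|\cdot\|^2$ near $w$. The convexified constraint at $w$ is therefore
$$
G(v)=A^+(v)-A^-(w)-\langle q,v-w\rangle+\tfrac12\|v-w\|^2,\qquad q\in\partial A^-(w),
$$
and the $y$-component of $q$ is zero. Let $w'=(x',y')$ be the projection of $w$ onto $\mathcal W$.

If $y'\ge-17$, take $v=(x',y'-1)$. Then
$$
G(v)\le\rho+2M\rho-1+\tfrac12(1+\rho)^2<-\tfrac14 .
$$
If $y'<-17$, take $v=w'$. We have $f_1(w')\le\max_jL_j(w')\le y'+\frac{34}3+1+\frac{10}3<-1$. Hence
$$
G(w')\le f_1(w')+4M\rho+\tfrac12\rho^2<-\tfrac14 .
$$

### B.4 The iterates

The origin is feasible, so the first step is an objective step. It leads to $w_1=\tau_0(\xi_1,-1)=z_1$.

For $1\le j<k$ we have $\psi(z_j)\ge19d_j>\Phi_j$. By Lemma B.1, $f_1=L_j$ near $z_j$. Since $\Phi_j\ge6\tau_0>\tau_j$, SSG takes a constraint step, and (9) shows that it moves to $z_{j+1}$.

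At $z_k$ we have $\psi(z_k)=4d_k<\Phi_k$, so $f_1=\psi$ near $z_k$. The violation $4d_k>1$ exceeds every tolerance. The constraint step points along $(\xi_k,0)$, which is an outward normal of $\mathcal W$ at $z_k$. Hence $w_t=z_k$ for all $t\ge k$.

Suppose an $\epsilon$-KKT pair $(w,\widehat w)$ has $w$ within $\epsilon$ of some $z_j$. Then $\psi(w)\ge4d_k-\epsilon>\epsilon\ge f_1(w)$, so $f_1^-=A^-+\frac12\|\cdot\|^2$ near $w$. The $y$-coordinate of $\widehat w$ lies strictly between $-18$ and $18$, so normal vectors at $\widehat w$ have zero $y$-component. The $y$-component of the stationarity residual is therefore at least
$$
\big(\tfrac12-\epsilon\big)+\lambda_1(1-\epsilon)>\epsilon ,
$$
a contradiction. This proves the first statement of the theorem when $\tau_0\le1$.

### B.5 The remaining tolerances

Let $x$ now denote the first coordinate of $w$, and let $e_1$ be the first unit vector.

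**Case $\tau_0>1$.** Take $\mathcal W=[-2,1]\times\{0\}^{n-1}$, $f_0=-x$, and
$$
f_1^+=2x-1+\tfrac12\|w\|^2,\qquad f_1^-=[3x-\tfrac52]_++\tfrac12\|w\|^2 .
$$
Thus $f_1=\min\{2x-1,\frac32-x\}$. At points $w\in\mathcal W_\rho$ with $f_1(w)\le\rho$, only the first piece is active. Let $w'$ be the projection of $w$ onto $\mathcal W$. Part B holds with $v=w'-e_1$ if this point is in $\mathcal W$, and with $v=w'$ otherwise. The other parts of Assumption 3.1 are immediate.

The first step goes to $e_1$, where the violation is $1/2$. Both kinds of step point out of $\mathcal W$ there, so the method stays at $e_1$. Within $\epsilon$ of $e_1$ we have $f_1\ge3/8>\epsilon$. Within $\epsilon$ of the origin we have $f_1\le-3/4$, which forces $\lambda_1\le1/6$. The first component of the residual is then at most $-1+\frac13+\frac76\epsilon<-\epsilon$. So no iterate reaches accuracy $\epsilon$.

**Case $\tau_0\le4^{-N}$.** Take $\mathcal W$ to be the unit ball, $f_0=x$, $f_1^+=\frac12\|w\|^2-1$ and $f_1^-=\frac12\|w\|^2$. Assumption 3.1 holds, with $v$ the projection of $w$ onto $\mathcal W$.

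Every $\epsilon$-KKT pair has $\lambda_1\le\epsilon$. If $\widehat w$ were interior, the residual would be at least $1-(1+\epsilon)\epsilon>\epsilon$. Hence $\|\widehat w\|=1$, and an iterate that reaches accuracy $\epsilon$ has norm at least $3/4$. Each step has length at most $\tau_0$, which proves the second statement. ∎

## C Proof of Theorem 6.2

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $M,\mu,\nu,\rho,m$. Let $\gamma=c\epsilon^2$ for a sufficiently small constant $c$ of the same kind. Put $P=\lceil1/\gamma\rceil$ and $J=\lceil\gamma^{-3}\rceil$. Suppose that no iterate within the stated budget reaches accuracy $\epsilon$.

### C.1 Near feasibility of the iterates

Every objective step has $\|g_t\|>\epsilon$, since otherwise $(w_t,w_t)$ is an $\epsilon$-KKT pair with zero multipliers. Such a step has $\eta_t\le\tau/\epsilon^2$ and length at most $\tau/\epsilon$. Each maximal run of constraint steps therefore starts at violation at most $\tau(1+2M/\epsilon)$.

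For $\tau$ as in the theorem, Theorem 5.1 or Proposition 5.2 applies to each run. It follows that, for all the steps and iterates under consideration,
$$
\frac{\tau}{4M^2}\le\eta_t\le\zeta,\qquad f(w_t)\le\zeta,\qquad\text{where }\ \zeta=O(4^K\tau/\epsilon^2).
$$
Since $\ln(P^J)=O(\epsilon^{-6}\ln(1/\epsilon))$, a large enough constant in the theorem ensures
$$
\zeta\le\gamma^2P^{-J}. \tag{10}
$$

Write $w_{t+1}=w_t-\eta_t(g_t+\mathbf n_t)$, where $\mathbf n_t\in\mathcal N_{\mathcal W}(w_{t+1})$. Both $\|\mathbf n_t\|$ and $\|g_t+\mathbf n_t\|$ are at most $2M$. Interpolate the iterates linearly by a curve $w(s)$, giving step $t$ the duration $\eta_t$. During that step the velocity is $-(g_t+\mathbf n_t)$.

Let $S$ be the least multiple of $\gamma$ with $S\ge5M^2/(\mu\gamma)$. By the lower bound on $\eta_t$, the budget $C/(\tau\epsilon^2)$ covers the time interval $[0,S]$.

### C.2 A scale at which the curve is nearly affine

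The curve
$$
Z(s)=\big(w(s),\ (f_i^+(w(s)))_{i=0}^m,\ (f_i^-(w(s)))_{i=0}^m\big)
$$
is $O(1)$-Lipschitz. For an interval $I$, let $Z_I$ be the slope of its chord over $I$. Partition $[0,S]$ into intervals of length $\gamma$, and subdivide each into $P$ equal children, recursively $J$ times.

The slopes along this filtration form a bounded martingale, whose increments are orthogonal. So there is a level at which the mean of
$$
\operatorname{Var}(I)=\frac1P\sum_{I'\text{ child of }I}\|Z_{I'}-Z_I\|^2
$$
is $O(1/J)=O(\gamma^3)$. Fix this level, and call one of its intervals *flat* if $\operatorname{Var}(I)\le\gamma^2$. By Markov's inequality, all but a fraction $O(\gamma)$ of the intervals are flat.

On a flat interval, $Z$ is within $\gamma|I|$ of its chord at the endpoints of the children, by Cauchy–Schwarz. It is therefore within $O(\gamma|I|)$ of its chord everywhere on $I$. By (10), we also have $\zeta\le\gamma|I|$.

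### C.3 An interval with small average velocity

Let $I$ be flat, of length $3u$. Write $Z_I=(V,(a_i^+),(a_i^-))$ and $a_i=a_i^+-a_i^-$. Take a time $s$ in the middle third of $I$, belonging to step $t$. The points $w_t$ and $w_{t+1}$ are within $O(\zeta)$ of $w(s)$.

Apply the subgradient inequality for $p_{t,i}$ at $w(s-u)$, the one for $q_{t,i}$ at $w(s+u)$, and the normal cone inequality for $\mathbf n_t$ at $w(s-u)$. Dividing by $u$ and using flatness gives
$$
\langle p_{t,i},V\rangle\ge a_i^+-O(\gamma),\qquad\langle q_{t,i},V\rangle\le a_i^-+O(\gamma),\qquad\langle\mathbf n_t,V\rangle\ge-O(\gamma).
$$
Hence $\langle\dot w(s),V\rangle\le-\sum_i\pi_{t,i}a_i+O(\gamma)$.

If $i\ge1$ and $\pi_{t,i}>0$, then $f_i(w(s))\ge-O(\zeta)$ and $f_i(w(s-u))\le O(\zeta)$. Flatness then gives $a_i\ge-O(\gamma)$. So for both kinds of step,
$$
\langle\dot w(s),V\rangle\le[-a_0]_++O(\gamma).
$$
The average of $\dot w$ over the middle third is $V+O(\gamma)$. Averaging therefore yields
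$$
\|V\|^2\le[-a_0]_++C_1\gamma . \tag{11}
$$
We take $C_1$ large enough that the fraction of non-flat intervals is also at most $C_1\gamma$, and $c$ small enough that $C_1\gamma\le1/2$.

Suppose every flat interval had $\|V\|^2>(C_1+2+8M^2C_1)\gamma$. By (11), the slope $a_0$ of $f_0$ would be at most $-(2+8M^2C_1)\gamma$ on each of them. On the other intervals it is at most $4M^2$. Its mean would then be at most $-\gamma$, so $f_0$ would fall by at least $\gamma S\ge5M^2/\mu$. This is impossible, because $f_0$ varies by at most $4M^2/\mu$ on $\mathcal W$.

Thus some interval $I$, of length at most $\gamma$, has average velocity $\|V\|=O(\sqrt\gamma)$.

### C.4 A KKT pair

Let $\bar w$ be an iterate whose step overlaps $I$. The endpoints of all steps overlapping $I$ are within $O(\gamma)$ of $\bar w$. Let $\theta_i$, $\bar p$ and $\bar q$ be the time averages over $I$ of
$$
\pi_{t,i},\qquad\sum_i\pi_{t,i}p_{t,i}+\mathbf n_t,\qquad\sum_i\pi_{t,i}q_{t,i},
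$$
respectively. Then $\sum_{i=0}^m\theta_i=1$ and $\bar p-\bar q=-V$.

Average the subgradient and normal cone inequalities over $I$. This shows that $\bar p$ is an $O(\gamma)$-subgradient at $\bar w$ of $\sum_i\theta_if_i^+$ plus the indicator of $\mathcal W$. Likewise, $\bar q$ is an $O(\gamma)$-subgradient at $\bar w$ of $\sum_i\theta_if_i^-$.

Apply (2) to both functions with $a=\sqrt\gamma$, and use the sum rule. We obtain $\widehat w\in\mathcal W$ and $w\in\mathbb R^n$ within $\sqrt\gamma$ of $\bar w$, together with $p_i\in\partial f_i^+(\widehat w)$, $q_i\in\partial f_i^-(w)$ and $\mathbf n\in\mathcal N_{\mathcal W}(\widehat w)$, such that
$$
\Big\|\sum_{i=0}^m\theta_i(p_i-q_i)+\mathbf n\Big\|=O(\sqrt\gamma). \tag{12}
$$
Moreover, $f(w)\le O(\sqrt\gamma)$. If $i\ge1$ and $\theta_i>0$, then $f_i$ is positive at a nearby iterate, so $|f_i(w)|=O(\sqrt\gamma)$.

For small $c$, Assumption 3.1B applies at $w$ and gives a point $v\in\mathcal W$. For $i\ge1$ with $\theta_i>0$, convexity of $f_i^+$ yields
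$$
\langle p_i-q_i,v-\widehat w\rangle\le-\nu+O(\sqrt\gamma)\le-\nu/2 .
$$
Take the inner product of the vector in (12) with $v-\widehat w$, and use $\langle\mathbf n,v-\widehat w\rangle\le0$. This gives
$$
-O(\sqrt\gamma)\le\theta_0\,\frac{4M^2}{\mu}-(1-\theta_0)\frac\nu2 .
$$
For small $c$, it follows that $\theta_0\ge1/C$.

Put $\lambda_i=\theta_i/\theta_0$ and divide (12) by $\theta_0$. Every error in Definition 3.2 is then $O(\sqrt\gamma)$, which is at most $\epsilon$ for small $c$. Hence $\bar w$ reaches accuracy $\epsilon$, contrary to our supposition. ∎
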